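# EFFICIENT RECOVERY OF ARBITRARY DISTRIBUTIONS FROM ONE COMPRESSIVE MEASUREMENT PER SAMPLE, WITH APPLICATION TO GAUSSIAN MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The center and principal components of high-dimensional data can be estimated when each sample is seen only through its own Gaussian measurements. We show that the whole data distribution can also be recovered, in polynomial time, from one measurement per sample and without a model. For any distribution on $\mathbb R^p$ with bounded fourth moment, our algorithm uses $p\cdot\mathrm{poly}(K/\eta)$ samples. Its expected squared Wasserstein error is at most $1+\theta$ times the optimal $K$-means cost, plus $\eta$, for any fixed $\theta>0$. The leading constant one and the linear dependence on $p$ are both optimal. Consequently, on every bounded signal set, the algorithm nearly matches the minimax accuracy of $N$ uncompressed samples using $p\cdot\mathrm{poly}(N/\eta)$ scalar measurements, without knowing the set. We also obtain guarantees for Gaussian mixtures with unknown covariances that require no initialization.

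***Index Terms*—** Random projections, Compressive signal processing, Distribution learning, Wasserstein distance, Gaussian mixture model

## 1. INTRODUCTION

Compressive sensing reconstructs a signal from a few linear measurements, provided that a model for the signal is known [1]. When the data are only ever acquired in compressed form, the model itself must be learned from the measurements.

Pourkamali Anaraki and Hughes [2], following [3], showed how to learn the simplest model. They multiply each measurement vector by its own measurement matrix and apply Principal Component Analysis (PCA), which recovers the center and principal components (PCs) in the limit. Minimax rates for covariance estimation were later given in [4]. For data that do not lie near one subspace, [2] proposes an Expectation Maximization algorithm for Gaussian Mixture Models (GMMs). Other work fits mixtures [5], dictionaries [6] or generative networks [7] to measurements.

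However, these methods commit to a model class, and the iterative ones have no general guarantee of finding a good solution. Many also rely on reconstructing or classifying individual samples, which fails when there are very few measurements per sample. This leaves a basic question. Can the distribution of the data be learned efficiently from compressive measurements whenever it can be learned from the data themselves?

In this paper, we answer the question affirmatively for learning in Wasserstein distance over an arbitrary signal set, at a polynomial cost in sample size. One measurement per sample is enough. Our algorithm is given no information about the structure of the data, yet it competes with the best $K$-point approximation of the true distribution. Clusters, manifolds and unions of subspaces are all covered by the same guarantee.

We then return to the application in [2]. We estimate the centers and weights of any GMM, with no separation assumption. For separated components, we also recover every covariance matrix.

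Section 2 fixes notation and reviews earlier work. Section 3 proves the main theorem, and Section 4 applies it to GMMs. Section 5 compares our algorithm with the best estimator that sees uncompressed data.

## 2. NOTATION AND RELATION TO PRIOR WORK

The data $x_1,\dots,x_n$ are drawn i.i.d. from an unknown distribution $P$ on $\mathbb R^p$. As in [2], we observe $R_i$ and $y_i=R_i^Tx_i$, where the $R_i\in\mathbb R^{p\times m}$ are independent Gaussian matrices. We use only one column of each. After rescaling, a *sample* is therefore a pair
$$(r,y),\qquad y=r^Tx,\qquad r\sim\mathcal N(0,I_p)\text{ independent of }x\sim P .$$

Let $W^2(P,P')$ be the minimum of $\mathbb E\|x-x'\|^2$ over couplings of $P$ and $P'$. The optimal $K$-means cost is
$$Q_K(P)\triangleq\inf_{|\mathcal A|\le K}\mathbb E\,\mathrm{dist}(x,\mathcal A)^2 .$$
This is the least value of $W^2(P,P')$ over distributions $P'$ with at most $K$ atoms.

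We write $\mathbb B(c,\rho)$ for a closed ball. Tensors carry the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is bilinear, also for complex arguments. The letter $C$ denotes absolute constants that may change between occurrences. Running time counts real arithmetic operations, elementary functions and random draws, with cubic cost for an eigendecomposition. Every estimation step uses fresh samples.

The Cramér–Wold theorem [8] shows that the law of $(r,y)$ determines $P$. Identifiability is also the basis of the theory in [7, 9]. Rates for smooth densities have been studied in [10, 11], with exponents that deteriorate with the ambient dimension.

The closest algorithmic work concerns distributions $P$ with exactly $K$ atoms, for which our model is a mixture of linear regressions. Subexponential time was achieved in [12], and quasi-polynomial time in [13]. Polynomial-time density estimation at constant noise level appears in [14], and a polynomial-time algorithm for such mixtures is the subject of the recent paper [15]. We allow every $P$. The $K$-point distribution is only a benchmark, and $P$ need not be close to it. To our knowledge, no polynomial-time guarantee of this kind was known, even with a large constant in place of $1+\theta$.

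We borrow several ideas.

- Localization through the Fourier transform of residuals appears in [12].
- Implicit estimation of moment tensors by successive projections is due to [16] and was developed in [14], where the analysis uses rank at most $K$. The resulting format is a tensor train [17].
- Tensor trains, and rounds of refining and pruning a list of centers, also appear in [15]. A related truncation without a rank assumption is used for quantum states in [18].
- Identity (4) below is a form of Verdú's mismatched estimation formula [19]. Decomposing a measure by a Gaussian channel of random strength is an idea from stochastic localization [20].
- The link between quantization and learning in Wasserstein distance is discussed in [21].

Our proof adds three things: moment compression for arbitrary measures (Lemma 3), a codebook that competes with every heavy subset with constant one (Lemma 5), and a way to weight that codebook across scales without classifying any sample.

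## 3. EFFICIENT COMPRESSIVE DISTRIBUTION LEARNING

**Theorem 1.** *Let $K\ge1$ and $\theta,\eta\in(0,\frac12]$. There is a randomized algorithm that uses $p\,(K/\eta)^{C/\theta^3}$ samples and $p^3(K/\eta)^{C/\theta^3}$ operations, and returns a distribution $\hat P$ with at most $(K/\eta)^{C/\theta}$ atoms. For every $P$ with $\mathbb E\|x\|^4\le1$,*
$$\mathbb E\,W^2(P,\hat P)\le(1+\theta)\,Q_K(P)+\eta. \tag{1}$$

We first learn the data inside one ball, by estimating their moments and turning these into a local codebook. We then combine balls of all sizes. The proof of Theorem 1 follows Lemma 6.

Fix a center $c$, a radius $\rho$, and an even integer $J$ larger than an absolute constant. Put $s=(x-c)/\rho$. From a sample we can compute $y'=(y-r^Tc)/\rho=r^Ts$. Define a polynomial $q$ and a *window* $w:\mathbb R^p\to[0,1]$ by
$$q(v)=\Pr\{\mathrm{Bin}(2J,v)\ge J\}=\sum_{l=J}^{2J}q_lv^l,\qquad w(s)=q\big(e^{-4\|s\|^2}\big).$$
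Draw an independent $z\sim\mathcal N(0,I_p)$ and set
$$\zeta=r+\mathrm iz,\qquad \omega_t=\sum_{l=J}^{2J}q_l\,(\mathrm i\sqrt{8l})^{-t}\,e^{\mathrm i\sqrt{8l}\,y'} .$$
The tensor $\omega_t\zeta^{\otimes t}$ is a localized, higher-order version of the product $R_iy_i$ in [2]. The imaginary part of $\zeta$ cancels isotropic terms such as the scattering term found there.

**Lemma 2.** *Let $0\le t'\le t\le J$.*

*(a) If $\|s\|\le\frac18$, then $w(s)\ge1-e^{-J}$. If $\|s\|\ge1$, then $w(s)\|s\|^t\le e^{-J}$.*

*(b) $\mathbb E[\omega_t\zeta^{\otimes t}\mid x]=w(s)\,s^{\otimes t}$.*

*(c) $|\omega_t|\le9^J$, and $\mathbb E|\omega_t\langle A,\zeta^{\otimes t'}\rangle|^2\le81^J\|A\|^2$ for every real tensor $A$ of order $t'$.*

*Proof.* See Appendix. □

Let $\nu$ be the law of $s$, multiplied by $w$ and restricted to the unit ball. It is a positive measure of mass at most one. By Lemma 2, its moments $M_t=\int s^{\otimes t}d\nu$ satisfy
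$$\|\mathbb E[\omega_t\zeta^{\otimes t}]-M_t\|\le e^{-J},\qquad t\le J. \tag{2}$$
The tensor $M_t$ has $p^t$ entries, and we have no bound on its rank. Repeated PCA compresses it nevertheless.

**Lemma 3.** *Using $pe^{CJ}$ samples and $p^3e^{CJ}$ operations, we can compute representations of real tensors $\hat M_t$ such that, with probability at least $1-e^{-J}$,*
$$\|\hat M_t-M_t\|^2\le2Je^{-J/2}\qquad\text{for all }0\le t\le J/2 .$$
*For $u\in\mathbb C^p$, contracting $\hat M_t$ with $u^{\otimes t}$, or with $u^{\otimes(t-1)}$ in its first $t-1$ indices, takes $pe^{CJ}$ operations.*

*Proof.* Let $d=\lceil e^J\rceil$. We build matrices $\Phi_t$ with $p^t$ columns and at most $d$ orthonormal rows, starting from $\Phi_0=1$. Given $\Phi_{t-1}$, put
$$V_t=\Phi_{t-1}\otimes I_p,\qquad \Gamma_t=\int(V_ts^{\otimes t})(V_ts^{\otimes t})^Td\nu .$$
The matrix $\Gamma_t$ is positive semidefinite, has at most $dp$ rows, and has trace at most one. Compute a symmetric estimate $\hat\Gamma_t$ with operator-norm error at most $2e^{-J}$. Let $U_t$ contain its top $d$ eigenvectors, or all of them if there are fewer, and set $\Phi_t=U_t^TV_t$. Finally, estimate $\Phi_tM_t$ by a vector $b_t$ with error at most $2e^{-J}$, and let $\hat M_t=\Phi_t^Tb_t$. The Appendix shows that these estimates can be obtained with the stated cost and probability.

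Only the $U_t$ and $b_t$ are stored. Contractions use the recursion
$$\Phi_t(u^{\otimes(t-1)}\otimes u')=U_t^T(\Phi_{t-1}u^{\otimes(t-1)}\otimes u').$$

To bound the error, let $\Psi_t=I-U_tU_t^T$. The $(d+1)$-st eigenvalue of $\Gamma_t$, if it exists, is at most $e^{-J}$. By Weyl's inequality, that of $\hat\Gamma_t$ is at most $3e^{-J}$. Hence $0\preceq\Psi_t\Gamma_t\Psi_t\preceq5e^{-J}I$. This matrix has trace at most one, so
$$\|\Psi_t\Gamma_t\Psi_t\|^2\le5e^{-J}.$$

Let $\Pi_t=\Phi_t^T\Phi_t$ and $\Delta_t=\Pi_{t-1}\otimes I_p-\Pi_t=V_t^T\Psi_tV_t$. Telescoping gives $I-\Pi_t=\sum_{j=1}^t\Delta_j\otimes I_p^{\otimes(t-j)}$. Since $|\langle s,s'\rangle|\le1$, the Cauchy–Schwarz inequality yields
$$\begin{aligned}\|(I-\Pi_t)M_t\|^2&=\sum_{j=1}^t\iint\langle s^{\otimes j},\Delta_js'^{\otimes j}\rangle\langle s,s'\rangle^{t-j}\,d\nu(s)\,d\nu(s')\\&\le\sum_{j=1}^t\Big(\iint\langle s^{\otimes j},\Delta_js'^{\otimes j}\rangle^2d\nu\,d\nu\Big)^{1/2}=\sum_{j=1}^t\|\Psi_j\Gamma_j\Psi_j\| .\end{aligned}$$
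Thus $\|\hat M_t-M_t\|^2\le\sqrt5\,te^{-J/2}+4e^{-2J}\le2Je^{-J/2}$. □

The moments describe what the local data would look like through Gaussian noise. The density of $\mathcal N(\sqrt\tau s,I)$ with respect to $\mathcal N(0,I)$ is
$$e_\tau(g,s)=\exp\big(\sqrt\tau\langle g,s\rangle-\tau\|s\|^2/2\big).$$
Define
$$F_\tau(g)=\int e_\tau(g,s)\,d\nu(s),\qquad G_\tau(g)=\int s\,e_\tau(g,s)\,d\nu(s).$$

**Lemma 4.** *Suppose that the bounds of Lemma 3 hold, and let $0\le\tau\le J/20$. A randomized routine of cost $pe^{CJ}$ returns real estimates $\hat F(g)$ and $\hat G(g)$ such that, for $g\sim\mathcal N(0,I)$,*
$$\mathbb E\big[|\hat F(g)-F_\tau(g)|^2+\|\hat G(g)-G_\tau(g)\|^2\big]\le e^{-J/4}.$$

*Proof.* See Appendix. □

We may view $e_\tau(g,\cdot)$ as a random soft cell, whose centroid is $G_\tau(g)/F_\tau(g)$. The next lemma shows that these centroids serve every heavy subset of the data almost as well as its own mean does.

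**Lemma 5.** *Let $\beta,\theta\in(0,\frac12]$. Using $p\beta^{-C/\theta}$ samples and $p^3\beta^{-C/\theta}$ operations, we can compute a set $\mathcal C$ of at most $\beta^{-C/\theta}$ points with the following property. With probability at least $1-\beta^2$, every Borel set $S\subseteq\mathbb B(c,\rho/8)$ with $P(S)\ge2\beta$ satisfies*
$$\mathbb E[\mathrm{dist}(x,\mathcal C)^2\mid x\in S]\le\min_a\mathbb E[\|x-a\|^2\mid x\in S]+\theta\rho^2. \tag{3}$$

*Proof.* We work in the coordinate $s$. Let $\Lambda=8\theta^{-1}\log(1/\beta)$, so that $1/\beta$ and $1/\theta$ are at most $e^\Lambda$. Take $J$ of order $\Lambda$, with a sufficiently large constant, and apply Lemma 3.

The algorithm performs $\lceil e^J\rceil$ independent trials. Each draws $\tau$ uniformly from $[0,\Lambda]$ and $g\sim\mathcal N(0,I)$. It adds to $\mathcal C$ the projection $\hat s$ of $\hat G(g)/\hat F(g)$ onto the unit ball, with $\hat s=0$ if $\hat F(g)=0$.

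We may assume that some $S$ as in the statement exists. For any such $S$, let $\kappa$ be the law of $s$ given $x\in S$. Lemma 2(a) gives $\nu\ge\beta\kappa$. Write $\bar s_\tau=G_\tau/F_\tau$, and for $\|s\|\le1$ define
$$D(s)=\frac1\Lambda\int_0^\Lambda\mathbb E\|s-\bar s_\tau(\sqrt\tau s+z)\|^2d\tau\le4,\qquad z\sim\mathcal N(0,I).$$

*The exact centroids are accurate.* Fix $s$ and let
$$\varphi(\tau)=\mathbb E\log\int\exp\big(\sqrt\tau\langle z,s'-s\rangle-\tau\|s'-s\|^2/2\big)\,d\nu(s').$$
The integrand equals $e_\tau(g,s')/e_\tau(g,s)$ at $g=\sqrt\tau s+z$. Let $[\cdot]$ denote the average over $s'$ under $\nu$ tilted by this integrand, and put $u=s'-s$. Gaussian integration by parts gives $\mathbb E\langle z,[u]\rangle=\sqrt\tau\,\mathbb E([\|u\|^2]-\|[u]\|^2)$. Since $\nu$ has compact support, we may differentiate under the integral to obtain
$$\varphi'(\tau)=\mathbb E\Big(\frac{\langle z,[u]\rangle}{2\sqrt\tau}-\frac{[\|u\|^2]}2\Big)=-\frac12\mathbb E\|\bar s_\tau(g)-s\|^2. \tag{4}$$
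As $\varphi(0)\le0$, it follows that
$$\frac\Lambda2D(s)\le\mathbb E\log\frac{e_\Lambda(g,s)}{F_\Lambda(g)},\qquad g=\sqrt\Lambda s+z .$$

Now draw $s\sim\kappa$. Then $g$ has density $F^\kappa=\int e_\Lambda(\cdot,s)\,d\kappa(s)$ with respect to $\mathcal N(0,I)$, and $F_\Lambda\ge\beta F^\kappa$. Relative entropy is nonnegative, so $\mathbb E\log F^\kappa(g)\ge\mathbb E\log e_\Lambda(g,a)$ for every $a$. Given $s$, the expectation of $\log(e_\Lambda(g,s)/e_\Lambda(g,a))$ is $\Lambda\|s-a\|^2/2$. Therefore
$$\int D\,d\kappa\le\int\|s-a\|^2d\kappa+\frac{2\log(1/\beta)}\Lambda=\int\|s-a\|^2d\kappa+\frac\theta4. \tag{5}$$

*The computed centroids are accurate.* Condition on the success of Lemma 3. Let $\mathcal E=|\hat F-F_\tau|+\|\hat G-G_\tau\|$. Then
$$\|\hat s-\bar s_\tau\|\le4\mathcal E/F_\tau .$$
Indeed, this is trivial if $\mathcal E>F_\tau/2$. Otherwise $\hat F\ge F_\tau/2$ and $\|\hat G-\hat F\bar s_\tau\|\le\mathcal E$.

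Fix $s$ in the unit ball. Let $\Pr_s$ and $\mathbb E_s$ refer to a trial in which $g$ is instead drawn from $\mathcal N(\sqrt\tau s,I)$. If $s_0$ is the barycenter of $\nu$, Jensen's inequality gives $F_\tau(g)\ge\beta\exp(\sqrt\tau\langle g,s_0\rangle-\tau/2)$. Hence, for standard Gaussian $g$, the ratio $e_\tau(g,s)/F_\tau(g)$ has second moment at most $\beta^{-2}e^{9\Lambda}$. By Cauchy–Schwarz and Lemma 4,
$$\mathbb E_s\|\hat s-\bar s_\tau\|\le4\sqrt2\,e^{-J/8}\beta^{-1}e^{9\Lambda/2}\le\theta/16 .$$
All three points $\hat s,\bar s_\tau,s$ lie in the unit ball, so $\mathbb E_s\|\hat s-s\|^2\le D(s)+\theta/4$.

*Some trial finds a good centroid.* By Markov's inequality, the event $\|\hat s-s\|^2\le D(s)+\theta/2$ has $\Pr_s$-probability at least $\theta/18$. Every event satisfies $\Pr_s(\cdot)^2\le e^\Lambda\Pr(\cdot)$, again by Cauchy–Schwarz. An actual trial therefore achieves this event with probability at least $(\theta/18)^2e^{-\Lambda}$.

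Call $s$ *missed* if no trial achieves it. Each $s$ is missed with probability at most $e^{-J}$. By Fubini's theorem and Markov's inequality, the missed points have $\nu$-measure at most $\beta\theta/16$, except with probability $16e^{-J}/(\beta\theta)$. Including the failure of Lemma 3, the total failure probability is at most $\beta^2$.

On the remaining event, the missed points have measure at most $\theta/16$ under every admissible $\kappa$. Thus
$$\int\mathrm{dist}(s,\mathcal C)^2d\kappa\le\int D\,d\kappa+\frac\theta2+\frac\theta4 .$$
Combining this with (5) proves (3). □

To assign weights to a codebook, we will estimate how often a noisy data point passes a given test.

**Lemma 6.** *Let $\psi:\mathbb R^p\to\{0,1\}$ be a possibly randomized test, and suppose that $\tau=\rho^2/\sigma^2\le J/20$. At the cost of Lemma 3 and $\lceil e^J\rceil$ calls to $\psi$, we can estimate*
$$\mathbb E\big[w\big((x-c)/\rho\big)\,\psi(x+\sigma z)\big],\qquad z\sim\mathcal N(0,I),$$
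*with expected absolute error at most $e^{-J/10}$.*

*Proof.* We have $x+\sigma z=c+\sigma(\sqrt\tau s+z)$. The target is therefore within $e^{-J}$ of $\mathbb E[F_\tau(g)\psi(c+\sigma g)]$, where $g\sim\mathcal N(0,I)$. Average $\lceil e^J\rceil$ independent copies of $\hat F(g)\psi(c+\sigma g)$ and clip the result to $[0,1]$.

When Lemma 3 succeeds, replacing $F_\tau$ by $\hat F$ introduces bias at most $e^{-J/8}$. The variance of the average is at most $2(e^\tau+1)e^{-J}$. Failure of Lemma 3 adds at most $e^{-J}$ to the expected error. □

*Proof of Theorem 1.* It suffices to prove (1) with $C\theta$ and $C\eta$ in place of $\theta$ and $\eta$. Set
$$B=1/\eta,\qquad\beta=(\eta/K)^4,\qquad L=\log(1/\beta),\qquad\rho_j=2^{1-j}B .$$
Let $\ell=O(\log(1/\eta))$ be the first index with $\rho_\ell\le\eta$. We will use the bounds
$$\mathbb E\big[\|x\|^2\mathbf 1\{\|x\|>B\}\big]\le\eta^2,\qquad\beta K(\ell+1)B^2\le C\eta. \tag{6}$$

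*Step 1: locating the data at every scale.* Call a point $a$ *$j$-heavy* if $\|a\|\le B$ and $P(\mathbb B(a,\rho_j))\ge2\beta$. We construct lists $\mathcal L_0,\dots,\mathcal L_\ell$, each of size at most $1/\beta$, such that every $j$-heavy point is within $67\rho_j$ of $\mathcal L_j$. We start with $\mathcal L_0=\{0\}$.

Given $\mathcal L_j$, apply Lemma 5 at each of its points, with radius $544\rho_j$ and accuracy $\theta/1088^2$. Let $\mathcal C_j$ be the union of the outputs. Suppose that $\|a\|\le B$, $S\subseteq\mathbb B(a,\rho_j)$ and $P(S)\ge2\beta$. Then $a$ is $j$-heavy, so $S\subseteq\mathbb B(c,68\rho_j)$ for some $c\in\mathcal L_j$. Hence
$$\mathbb E[\mathrm{dist}(x,\mathcal C_j)^2\mid S]\le\mathbb E[\|x-a\|^2\mid S]+\theta\rho_{j+1}^2. \tag{7}$$
If $a$ is $(j+1)$-heavy, take $S=\mathbb B(a,\rho_{j+1})$ in (7). It follows that some $c\in\mathcal C_j$ is within $3\rho_{j+1}$ of $a$. This point satisfies $P(\mathbb B(c,4\rho_{j+1}))\ge2\beta$.

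We now prune. For each $c\in\mathcal C_j$, average $\mathrm{Re}\,\omega_0$ for the window with center $c$, radius $32\rho_{j+1}$ and $J$ of order $L$. By Lemma 2 and Hoeffding's inequality, $\beta^{-C/\theta}$ samples give, with probability at least $1-\beta$, estimates $f(c)$ that all satisfy
$$P(\mathbb B(c,4\rho_{j+1}))-\beta/2\le f(c)\le P(\mathbb B(c,32\rho_{j+1}))+\beta/2 .$$
Among the points with $f(c)\ge3\beta/2$, let $\mathcal L_{j+1}$ be a maximal subset with pairwise distances greater than $64\rho_{j+1}$. The corresponding balls $\mathbb B(c,32\rho_{j+1})$ are disjoint and have mass at least $\beta$. So $|\mathcal L_{j+1}|\le1/\beta$, and maximality gives the required covering property.

The whole step fails with probability at most $C\ell\beta$. To keep the cost bounded in that case, we truncate every list to at most $1/\beta$ points. Until the end of the proof, we condition on success.

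*Step 2: a codebook with nearly optimal distortion.* Let $\mathcal C$ consist of $0$ and the projections of $\mathcal C_0,\dots,\mathcal C_\ell$ onto $\mathbb B(0,B)$. Then $|\mathcal C|\le\beta^{-C/\theta}$. Write $\delta(x)=\mathrm{dist}(x,\mathcal C)$, and note that $\delta(x)\le\|x\|$.

Take any $K$ points, and project them onto $\mathbb B(0,B)$ to get $a_1,\dots,a_K$. Projection does not increase distances to points of this ball. Partition the ball into sets $S_{k,j}$ on which the nearest point is $a_k$ and
$$\rho_{j+1}<\|x-a_k\|\le\rho_j\quad(j<\ell),\qquad\|x-a_k\|\le\rho_\ell\quad(j=\ell).$$
On each set of mass at least $2\beta$, (7) gives
$$\mathbb E[\delta(x)^2\mid S_{k,j}]\le(1+\theta)\,\mathbb E[\|x-a_k\|^2\mid S_{k,j}]+\eta^2 .$$
By (6), the other sets and the exterior of the ball contribute at most $C\eta$. Summing, and taking the infimum over the $K$ points, we obtain
$$\mathbb E\,\delta(x)^2\le(1+\theta)Q_K(P)+C\eta. \tag{8}$$

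*Step 3: weights.* We would like to send each $x$ to its nearest codeword, but Lemma 6 only handles noisy data. We therefore add noise at a level adapted to $\delta(x)$, using windows to select that level.

Let
$$\gamma_j=16^{1-j}B,\qquad u=\sqrt{2\log(|\mathcal C|/\beta)},\qquad\sigma_j=\theta\gamma_j/(2u).$$
Use windows with $J$ of order $L/\theta^3$, with a sufficiently large constant. For $1\le j\le\ell$, let $c_j(x)$ be the codeword nearest to $x+\sigma_jz$, where $z\sim\mathcal N(0,I)$. Let $c_0(x)=0$, and write $h_{j,c}(x)=\Pr\{c_j(x)=c\}$.

Let $c^*$ be nearest to $x$. With probability at least $1-\beta$, we have $\langle z,c-c^*\rangle\le u\|c-c^*\|$ for all $c\in\mathcal C$. In that case $c=c_j(x)$, for $j\ge1$, satisfies
$$\|x-c\|^2-\delta(x)^2\le2\sigma_j\langle z,c-c^*\rangle\le\theta\gamma_j\big(\|x-c\|+\delta(x)\big),$$
and so
$$\|x-c_j(x)\|\le\delta(x)+\theta\gamma_j. \tag{9}$$

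Define $\alpha_0=1$, $\alpha_{\ell+1}=0$, and
$$\alpha_j(x)=\sum_{c\in\mathcal C}h_{j,c}(x)\,w\Big(\frac{x-c}{16\gamma_j}\Big)\in[0,1],\qquad1\le j\le\ell .$$
By (9) and Lemma 2(a), $\alpha_j(x)\ge1-2\beta$ when $\delta(x)\le\gamma_j$, and $\alpha_j(x)\le\beta$ when $\delta(x)>\gamma_{j-1}$. For the analysis, let $\tilde\alpha_j$ equal $1$ in the first case, $0$ in the second, and $\alpha_j$ otherwise. Keep $\tilde\alpha_0=1$ and $\tilde\alpha_{\ell+1}=0$.

If $\tilde\alpha_{j+1}(x)>0$, then $\tilde\alpha_j(x)=1$. The differences $\tilde\alpha_j(x)-\tilde\alpha_{j+1}(x)$, for $0\le j\le\ell$, therefore form a probability vector. Draw a level $j$ from it and send $x$ to $c_j(x)$. Apart from the failure of (9), there are three cases.

- Level $0$ requires $\delta(x)>\gamma_1=B$. The displacement is $\|x\|$, with $\|x\|>B$.
- A level $1\le j<\ell$ requires $\delta(x)>\gamma_j/16$. The displacement is at most $(1+16\theta)\delta(x)$.
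- Level $\ell$ requires $\delta(x)\le16\gamma_\ell$. Since $\gamma_\ell\le\eta$, the displacement is at most $17\eta$.

Failure of (9) adds at most $\beta\,\mathbb E(\|x\|+B)^2\le C\eta$ to the mean squared displacement. By (6) and (8), the law $\tilde P$ of the image satisfies
$$W^2(P,\tilde P)\le(1+16\theta)^2\,\mathbb E\,\delta(x)^2+C\eta\le(1+C\theta)Q_K(P)+C\eta. \tag{10}$$

The weights of $\tilde P$ are within total absolute error $4\ell\beta$ of the numbers
$$\sum_{j=0}^\ell\mathbb E\big[h_{j,c}(x)\big(\alpha_j(x)-\alpha_{j+1}(x)\big)\big],\qquad c\in\mathcal C .$$
Apart from the known term $\mathbf 1\{c=0\}$, these are signed sums of at most $2\ell|\mathcal C|^2$ quantities in all, each of the form
$$\mathbb E\Big[h_{j',c}(x)\,h_{j,c'}(x)\,w\Big(\frac{x-c'}{16\gamma_j}\Big)\Big],\qquad1\le j\le\ell,\quad j'\in\{j-1,j\}. \tag{11}$$

Lemma 6 estimates (11). Given $v=x+\sigma_jz/\sqrt2$, the test draws $z'\sim\mathcal N(0,I)$ and forms $v\pm\sigma_jz'/\sqrt2$. Conditionally on $x$, these are independent $\mathcal N(x,\sigma_j^2I)$ vectors. The test uses the first to simulate $c_{j'}(x)$, adding more noise if needed, and the second to simulate $c_j(x)$. It accepts if the results are $c$ and $c'$. Here $\tau=2048u^2/\theta^2=O(L/\theta^3)$, so our choice of $J$ is admissible. It also makes the total expected error over all the quantities (11) at most $\beta$.

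Let $\hat P$ be a probability vector on $\mathcal C$ that is closest to the estimated weights in total absolute error. Its expected total variation distance from $\tilde P$ is at most $C\ell\beta$. Composing the coupling in (10) with a maximal coupling of $\tilde P$ and $\hat P$ gives
$$W^2(P,\hat P)\le(1+C\theta)Q_K(P)+C\eta+4B^2\,\mathrm{TV}(\tilde P,\hat P),$$
where (6) covers the event $\|x\|>B$.

If Step 1 fails, we still have $W^2(P,\hat P)\le4B^2$. Taking expectations and using (6) proves the error bound. The algorithm calls the lemmas at most $\beta^{-C/\theta}$ times, always with $J=O(L/\theta^3)$. This gives the stated costs. □

For example, if the support of $P$ can be covered by $K$ balls of radius $\varepsilon\le\frac12$, then $p\cdot\mathrm{poly}(K/\varepsilon)$ samples give Wasserstein error $O(\varepsilon)$. No smoothness or separation is needed.

Theorem 1 also gives a compressive $K$-means algorithm. Let $\mathcal A$ be any $\gamma$-approximate set of $K$ centers for $\hat P$. Since $\mathrm{dist}(\cdot,\mathcal A)$ is 1-Lipschitz,
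$$\big(\mathbb E\,\mathrm{dist}(x,\mathcal A)^2\big)^{1/2}\le(1+\sqrt\gamma)\,W(P,\hat P)+\sqrt{\gamma\,Q_K(P)} .$$

## 4. COMPRESSIVE GAUSSIAN MIXTURE MODEL

Let $P=\sum_{k=1}^K\pi_k\,\mathcal N(\mu_k,\Sigma_k)$, scaled so that $\mathbb E\|x\|^4\le1$. The covariances are arbitrary and unknown. Define
$$P_0=\sum_k\pi_k\delta_{\mu_k},\qquad\bar\sigma^2=\sum_k\pi_k\operatorname{tr}\Sigma_k,\qquad\lambda=\max_k\|\Sigma_k\|_{\rm op}.$$
A small codebook cannot capture much of the energy of high-dimensional Gaussian noise. The leading constant one in (1) therefore forces $\hat P$ to lie near the centers.

**Theorem 7.** *The output of Theorem 1 satisfies*
$$\mathbb E\,W^2(P_0,\hat P)\le2\theta\bar\sigma^2+C\theta^{-1}\lambda\log(K/\eta)+2\eta .$$

*Proof.* Fix $\hat P$, with atoms $\mathcal C$. Take an optimal coupling $(x,c)$ of $P$ and $\hat P$, and draw the label $k$ from its conditional law given $x$. Given $k$, the vector $e=x-\mu_k$ has law $\mathcal N(0,\Sigma_k)$.

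Let $Z$ be the maximum of $|\langle e,c'-\mu_k\rangle|/\|c'-\mu_k\|$ over $c'\in\mathcal C$, with $0/0=0$. If $\lambda>0$, then $\mathbb Ee^{Z^2/(4\lambda)}\le\sqrt2\,|\mathcal C|$. In all cases, $\mathbb EZ^2\le4\lambda\log(2|\mathcal C|)$. Moreover,
$$\|x-c\|^2\ge\|e\|^2+\|c-\mu_k\|^2-2Z\|c-\mu_k\|\ge\|e\|^2+\tfrac12\|c-\mu_k\|^2-2Z^2 .$$
Taking expectations gives
$$W^2(P,\hat P)\ge\bar\sigma^2+\tfrac12W^2(P_0,\hat P)-8\lambda\log(2|\mathcal C|).$$
Now apply Theorem 1, using $Q_K(P)\le\bar\sigma^2$ and its bound on the number of atoms. □

For the white noise of [2], $\Sigma_k=(\epsilon^2/p)I$, we have $\bar\sigma^2=\epsilon^2$ and $\lambda=\epsilon^2/p$. In high dimension, the centers are thus resolved to any fixed fraction of the noise radius $\epsilon$ in polynomial time.

When the components are separated, windows isolate them and we can perform PCA on each one.

**Theorem 8.** *Let $\eta\le\frac12$ and $\rho\in[\eta,1]$ be given. Suppose that, for all $k$ and all $k'\ne k$,*
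$$\pi_k\ge\eta,\qquad\sqrt{\operatorname{tr}\Sigma_k}+\sqrt{\|\Sigma_k\|_{\rm op}\log(1/\eta)}\le\rho,\qquad\|\mu_k-\mu_{k'}\|\ge C_0\rho,$$
*where $C_0$ is a sufficiently large absolute constant. Then $p\eta^{-C}$ samples and $p^3\eta^{-C}$ operations give estimates such that, with probability at least $1-C\eta$ and up to relabeling,*
$$|\hat\pi_k-\pi_k|\le C\eta,\qquad\|\hat\mu_k-\mu_k\|\le C\eta\rho,\qquad\|\hat\Sigma_k-\Sigma_k\|\le C\eta\rho^2\qquad\text{for all }k.$$

*Proof.* Run Step 1 above with $\theta=\frac12$. Since $K\le1/\eta$, we have $\eta^8\le\beta\le\eta^4$. By Gaussian concentration, a point from component $k$ lies within $C_1\rho$ of $\mu_k$, except with probability $\beta/2$. Here $C_1$ is an absolute constant.

Choose $j\ge1$ with $2\rho\le\rho_j<4\rho$. Each $\mu_k$ is $j$-heavy, because $\|\mu_k\|\le\eta^{-1/4}\le B$ and $P(\mathbb B(\mu_k,2\rho))\ge3\eta/4$. So it is within $268\rho$ of $\mathcal L_j$. Conversely, every $c\in\mathcal L_j$ has $P(\mathbb B(c,128\rho))\ge\beta$, and hence is within $(128+C_1)\rho$ of some center. For large $C_0$, pairwise distances therefore split $\mathcal L_j$ into $K$ groups, one per component. Pick a point $c_k$ from each group.

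Apply Lemma 3 with center $c_k$, radius $\rho'=C_2\rho$ and $J$ a large multiple of $\log(1/\beta)$. Choose $C_2$ large compared with $C_1$, and $C_0$ large compared with $C_2$. Under component $k$, we then have $\mathbb E\|s\|^4\le1$, and $\|s\|\le\frac18$ except with probability $\beta$. Under every other component, $\|s\|\le1$ has probability at most $\beta$. By Lemma 2(a), Cauchy–Schwarz and Lemma 3,
$$\big\|\hat M_t-\pi_k\,\mathbb E[s^{\otimes t}\mid k]\big\|\le C\sqrt\beta\le C\eta^2,\qquad t=0,1,2.$$
Set
$$\hat\pi_k=\hat M_0,\qquad\hat\mu_k=c_k+\rho'\frac{\hat M_1}{\hat M_0},\qquad\hat\Sigma_k=\rho'^2\Big(\frac{\hat M_2}{\hat M_0}-\frac{\hat M_1\hat M_1^T}{\hat M_0^2}\Big),$$
first replacing $\hat M_0$ by $\max(\hat M_0,\eta)$. The bounds follow from $\pi_k\ge\eta$. □

After symmetrizing $\hat\Sigma_k$, its eigenvectors estimate the PCs of component $k$, with the usual dependence on eigenvalue gaps.

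## 5. COMPARISON WITH UNCOMPRESSED DATA

We now compare Theorem 1 with learning from the original data. Let the signal set $\mathcal S$ be any nonempty closed subset of the unit ball, and define the minimax risk
$$\mathcal R_N(\mathcal S)=\inf_{\check P}\ \sup_{P:\,P(\mathcal S)=1}\mathbb E\,W^2\big(P,\check P(x_1,\dots,x_N)\big).$$
The estimator $\check P$ sees $N$ uncompressed vectors, knows $\mathcal S$, and has unlimited computation.

**Theorem 9.** *For $N\ge1$ and $\theta,\eta\in(0,\frac12]$, the algorithm of Theorem 1 can be run with $p(N/\eta)^{C/\theta^3}$ scalar measurements so that, for every $\mathcal S$ and every $P$ supported on $\mathcal S$,*
$$\mathbb E\,W^2(P,\hat P)\le(1+\theta)\,\mathcal R_N(\mathcal S)+3\eta .$$

*Proof.* Let $M=\lceil2N/\eta\rceil$ and $K=\lceil M\log(8/\eta)\rceil$. It suffices to show that
$$Q_K(P)\le\mathcal R_N(\mathcal S)+\eta. \tag{12}$$
Take an estimator with worst-case risk $\mathcal R$. By projection, we may assume that its output is supported in the unit ball.

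Draw $x_1,\dots,x_M$ from $P$, and let $P_M$ be their empirical distribution. Draw $N$ indices uniformly with replacement, and run the estimator on the corresponding vectors. Since $P_M$ is supported on $\mathcal S$, the output $\check P$ satisfies $\mathbb E\,W^2(P_M,\check P)\le\mathcal R$. Let $\mathcal A$ consist of $K$ independent draws from $\check P$.

An optimal coupling writes $\check P=\frac1M\sum_i\check P_i$, where
$$W^2(P_M,\check P)=\frac1M\sum_i\int\|x_i-a\|^2d\check P_i(a).$$
We may generate each point of $\mathcal A$ by choosing $i$ uniformly and sampling from $\check P_i$. A given $i$ is never chosen with probability at most $e^{-K/M}$. Otherwise, the first point generated from it has law $\check P_i$. Hence
$$\frac1M\sum_i\mathbb E\,\mathrm{dist}(x_i,\mathcal A)^2\le\mathcal R+4e^{-K/M}\le\mathcal R+\eta/2 .$$

On the other hand, index $i$ is not given to the estimator with probability at least $1-N/M$. Conditionally on this event, $x_i\sim P$ is independent of $\mathcal A$. The left side is therefore at least $(1-N/M)Q_K(P)\ge Q_K(P)-\eta/2$. This proves (12). □

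Two features of Theorem 1 cannot be improved.

First, the leading constant cannot be below one. For $x$ uniform on the unit sphere and any $K'$ points, the squared distance to the nearest point is at least $1-\max_k\langle x,v_k\rangle^2$, where the $v_k$ are unit vectors in their directions. So $Q_{K'}\ge1-C\log(2K')/p$. By (12), the minimax risk on the sphere tends to one as $p\to\infty$ whenever the sample size is polynomial in $p$, even without compression. Yet $Q_K(P)\le1$ for every $P$ on the sphere.

Second, the number of measurements must be of order at least $p$. Let $P$ be a point mass at a uniformly random unit vector, so that $Q_1(P)=0$. After $n<p$ measurements, the component of this vector orthogonal to all measurement vectors has a symmetric conditional law. Its expected squared norm is $1-n/p$, so every estimator has expected squared error at least $1-n/p$.

## 6. CONCLUSIONS

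One Gaussian measurement per sample suffices to learn an arbitrary distribution, in polynomial time, almost as accurately as its best $K$-point approximation. On every bounded signal set, this nearly matches the minimax accuracy of uncompressed data with only polynomial overhead. The same method estimates GMM parameters without initialization and without classifying any sample.

Our results are theoretical. The exponents are large, and we have not tested the algorithm numerically. The optimal dependence on $K$ and $\theta$, and the extension to sparse or structured measurement vectors, remain open.

## APPENDIX

*Gaussian tensors.* Let $\zeta=g+\mathrm iz$, with $g,z$ independent standard Gaussian vectors. The monomials $\zeta^\alpha$ are orthogonal, with $\mathbb E|\zeta^\alpha|^2=2^{|\alpha|}\alpha!$. Their conditional means given $g$ are the Hermite polynomials, which are orthogonal with squared norm $\alpha!$. Writing $H_t(g)=\mathbb E_z(g+\mathrm iz)^{\otimes t}$, we obtain, for real $A$,
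$$\mathbb E|\langle A,\zeta^{\otimes t}\rangle|^2\le2^tt!\,\|A\|^2,\qquad\mathbb E\langle A,H_t(g)\rangle^2\le t!\,\|A\|^2. \tag{13}$$
In both cases, terms of different orders are orthogonal.

*Proof of Lemma 2.* (a) A union bound over $J$-subsets of the $2J$ trials gives $q(v)\le(4v)^J$ and $1-q(v)\le(4(1-v))^J$. Put $v=e^{-4\|s\|^2}$. For $\|s\|\le\frac18$, we have $4(1-v)\le16\|s\|^2\le\frac14$. For $\|s\|\ge1$, we have $w(s)\|s\|^t\le(4v\|s\|)^J\le(4e^{-4})^J$.

(b) For real $b$ and $u\in\mathbb R^p$,
$$\mathbb E\exp\big(\mathrm ib\,r^Ts+\langle u,r+\mathrm iz\rangle\big)=\exp\big(-b^2\|s\|^2/2+\mathrm ib\langle u,s\rangle\big).$$
Comparing coefficients in $u$ gives $\mathbb E[e^{\mathrm iby'}\zeta^{\otimes t}\mid x]=e^{-b^2\|s\|^2/2}(\mathrm ibs)^{\otimes t}$. Take $b=\sqrt{8l}$ and sum over $l$.

(c) Expanding $q(v)=\sum_{k\ge J}\binom{2J}kv^k(1-v)^{2J-k}$ shows that $\sum_l|q_l|\le3^{2J}$. Thus $|\omega_t|\le9^J(8J)^{-t/2}$. Now use (13) and $2^{t'}t'!\le(2J)^t$. □

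*The estimates in Lemma 3.* Let $A_a$ denote the rows of $\Phi_{t-1}$. By (2), $\Gamma_t$ is within $e^{-J}$ of the block matrix whose $(a,a')$ block is
$$\mathbb E\,\mathrm{Re}(\xi\,\zeta\zeta^T),\qquad\xi=\omega_{2t}\langle A_a,\zeta^{\otimes(t-1)}\rangle\langle A_{a'},\zeta^{\otimes(t-1)}\rangle .$$
Estimate each block by an average of $n'$ copies, replacing $\xi$ by $\xi\mathbf 1\{|\xi|\le H\}$. Using the same samples for all blocks makes the result symmetric.

For a unit vector $v$, Lemma 2(c) bounds the truncation bias by
$$\mathbb E\big[|\xi\langle v,\zeta\rangle^2|\,\mathbf 1\{|\xi|>H\}\big]\le9^J\Pr\{|\xi|>H\}^{1/2}\le81^J/H .$$
The truncated quadratic form is bounded in absolute value by $H|\langle v,\zeta\rangle|^2$, and $|\langle v,\zeta\rangle|^2$ has law $\chi^2_2$. Apply Bernstein's inequality for subexponential variables on a $\frac14$-net of the sphere with at most $9^p$ points [22]. For $n'\ge p+u$, the sampling error of a block in operator norm is at most $CH\sqrt{(p+u)/n'}$, except with probability $2e^{-u}$.

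Choose $u=O(J)$, $H=e^{O(J)}$ and $n'=pe^{O(J)}$ large enough. Then every block, at every $t$, has error at most $e^{-J}/d$, with total failure probability at most $e^{-J}/2$. There are at most $d\times d$ blocks, so $\|\hat\Gamma_t-\Gamma_t\|_{\rm op}\le2e^{-J}$.

For $b_t$, average $e^{CJ}$ copies of $\mathrm{Re}(\omega_t\Phi_t\zeta^{\otimes t})$. Each has second moment at most $81^Jd$. Chebyshev's inequality and (2) give error at most $2e^{-J}$ for every $t$, with total failure probability at most $e^{-J}/2$. Forming and diagonalizing the matrices takes $p^3e^{CJ}$ operations. □

*Proof of Lemma 4.* Since $e_\tau(g,s)=\mathbb E_z\exp(\sqrt\tau\langle g+\mathrm iz,s\rangle)$, we have the $L^2$ expansion
$$F_\tau(g)=\sum_{t\ge0}\frac{\tau^{t/2}}{t!}\langle M_t,H_t(g)\rangle .$$
Let $\hat F(g)$ be the real part of the average of
$$\sum_{t<J/2}\frac{\tau^{t/2}}{t!}\langle\hat M_t,(g+\mathrm iz)^{\otimes t}\rangle$$
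over $\lceil e^J\rceil$ independent draws of $z$.

The error has three orthogonal parts, which we bound by (13), using $\|M_t\|\le1$ and $\|\hat M_t\|\le2$.

- Truncating the series contributes at most $\sum_{t\ge J/2}\tau^t/t!\le e^{-J/2+e\tau}$ to the mean squared error.
- The errors in the moments contribute at most $2Je^{-J/2+\tau}$.
- Averaging over finitely many $z$ contributes at most $4e^{-J+2\tau}$.

For each coordinate of $G_\tau$, use the corresponding slice of $M_{t+1}$ and $\hat M_{t+1}$. The squared norms of the slices sum to the squared norm of the tensor, so the same bounds hold for the whole vector. For $\tau\le J/20$ and $J$ larger than an absolute constant, the total is at most $e^{-J/4}$. □
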